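# Order-Optimal Worst-Case Tradeoffs Among Power, Battery Capacity, and Backlog in Wireless Powered Communication Networks with I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a wireless powered communication network (WPCN) with $N\ge2$ nodes, energy beamforming, i.i.d. finite-state fading, and bounded i.i.d. arrivals. With battery capacity $\phi$ and mean data backlog $O(\ell)$ per node, the algorithm of Choi and Kim exceeds the minimum transmission power by $O(1/\phi+1/\ell)$. We prove that, if the static optimum stays a fixed margin below the peak power limits, the optimal worst-case relative excess is of order
$$\frac1{\phi^2}+\frac1{\ell^2}+\frac1\phi\ln\min\Big\{N,\,1+\frac\phi\ell\Big\}.$$
The last term disappears if the energy channels are also well conditioned, which requires at least $N$ antennas. Without the margin, the order $1/\phi+1/\ell$ cannot be improved. For $\phi,\ell$ above a constant, an online algorithm attains these bounds without dropping data. Its long-run constants depend only on known bounds for the margin, the conditioning, and the slope of the rate function. The lower bounds hold even for noncausal policies, on explicit networks whose uplink gains are dependent across nodes.

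**Index Terms**—Wireless powered communication networks, energy beamforming, battery capacity, power–delay tradeoff, Lyapunov drift.

## I. INTRODUCTION

In a WPCN, an access point (AP) charges wireless nodes by a radio beam, and the nodes spend this energy on uplink transmission. Storage saves power in two ways. A battery lets a node collect energy when the energy channel is good, and a data queue lets it wait until the data channel is good. Since batteries cost hardware and backlog causes delay, we ask how much of each is needed and whether one can replace the other.

Choi and Kim [1, Theorem 1] gave a Lyapunov algorithm whose power is within $O(1/\lambda)$ of the minimum, with battery capacity and mean backlog $O(\lambda)$. An excess $x$ thus uses both kinds of storage at size $O(1/x)$. Their constants grow with $N$, and they require that the AP can replenish a peak-energy transmission in every channel state.

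In this paper, we determine the worst-case tradeoff up to constant factors, for i.i.d. finite-state channels and rate functions whose nonzero slopes lie in a fixed range. There are three cases.

1. For rates in the interior of the feasible region, we recover the order in [1] without the replenishment condition. This order is optimal when a peak limit may be active.
2. If the static optimum has a margin below the peak limits, a battery $O(x^{-1/2})$ suffices with backlog $O(1/x)$. Alternatively, a backlog $O(x^{-1/2})$ suffices with a battery $O(x^{-1}\ln\min\{N,1/x\})$. The whole curve between these points is optimal, including the logarithm.
3. If the energy channels are also well conditioned, both storages can be $O(x^{-1/2})$, which is again optimal.

In related work, [2] extends the tradeoff of [1] to multihop WPCNs, and reduces storage by allowing some data to be dropped. For exogenous energy sources, [3] and [4] use batteries of size $O(1/x)$. Smaller storage is obtained in [3] and [5] under a polyhedral condition on the dual function, also with dropping. Without batteries, Berry and Gallager [6] proved the square-root lower bound on delay, and Neely [7] attained it in multiuser downlinks up to a logarithm. Closest to our node controller is the scheme of Srivastava and Koksal [8]. For one node with an exogenous source, it loses $O((\ln\phi)^2/\phi^2)$ in utility, and a similar bound holds for a lossy data buffer when the battery is much larger. Qu and Varma [9] obtained the square-root law without a logarithm for a single controlled queue. Our contribution is the joint law for the two storages of $N$ nodes sharing a controlled beam, with no assumption on the dual function.

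The algorithm learns a static plan from empirical statistics, in the spirit of [5]. Each node scales its planned power to push one buffer toward its midpoint, as in [6]–[8]. We use the tangent-shaped drift known from Brownian drift control with quadratic cost (see [10] for that control problem). The remaining fluctuation is absorbed by the other buffer or removed by steering the beam. The backlog analysis follows Kingman [11] and Hajek [12]. Unlike [1], the algorithm solves a convex program, but only $O(\ln\tau)$ times in $\tau$ frames.

Section II gives the model and Section III the static problem. Section IV presents the algorithm and its performance. Section V states the lower bounds, and Section VI concludes.

## II. SYSTEM MODEL

### A. Network Model

The AP has $K$ transmit antennas and serves $N\ge2$ nodes. The channel state is i.i.d. over frames and equals $m\in\{1,\dots,M\}$ with probability $p^{(m)}>0$. State $m$ specifies all energy channel vectors $\mathbf g_n^{(m)}\in\mathbb C^{1\times K}$ and data channel gains $h_n^{(m)}$. Dependence across nodes is allowed. The AP observes the current state.

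In frame $t$, the AP sends a beam $\mathbf w_t$ with power $P_t=\|\mathbf w_t\|^2\le P_{\max}$, and node $n$ harvests $R_{t,n}=|\mathbf g_{t,n}\mathbf w_t|^2$. At most one node transmits. With energy $C_{t,n}\le\rho_{\max}$, it can send
$$D_{t,n}=\theta(C_{t,n};h_{t,n}),\qquad \theta(x;h)=\theta_0\log_2(1+|h|^2x).$$
Physical constants are absorbed into $\mathbf g$, $h$, and $\theta_0$. We often omit the argument $h$.

### B. Energy Queue and Data Queue Model

The arrivals $A_{t,n}$ are bounded, i.i.d. over frames, and independent of the channels, with means $a_n>0$. From a fixed initial state, and subject to $C_{t,n}\le B_{t,n}$, the queues evolve as
$$B_{t+1,n}=\min\{\phi,\,B_{t,n}-C_{t,n}+R_{t,n}\},\qquad Q_{t+1,n}=[Q_{t,n}-D_{t,n}]^++A_{t,n}.\tag{1}$$

### C. Units and Notation

We choose units in which all admissible values of $R,C,D,A$ lie in $[0,1]$. Let $\Gamma\ge2$ be a known constant such that
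$$1/\Gamma\le\theta'(x;h)\le\Gamma\quad\text{for }0\le x\le\rho_{\max}\text{ and every nonzero gain }h.\tag{2}$$
Such a constant exists because $M$ is finite.

In the upper bounds, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $\Gamma$. The symbol $c'$ denotes constants that may also depend on the network, $\phi$, and $\ell$. We write $\Delta f_t=f_{t+1}-f_t$, and $\mathbb E_t$ for expectation given the history before frame $t$. Finally,
$$\langle f_t\rangle\le x\quad\text{means}\quad\sum_{t=1}^\tau\mathbb E f_t\le x\tau+c'\ \text{ for all }\tau .$$

## III. STATIC POWER MINIMIZATION PROBLEM

### A. Optimization Problem Formulation

Let $P^*(\mathbf a)$ be the value, infinite if infeasible, of
$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_mp^{(m)}\operatorname{tr}\mathbf S^{(m)}\\
\text{subject to}\quad&\textstyle\sum_mp^{(m)}\mathbf g_n^{(m)}\mathbf S^{(m)}\mathbf g_n^{(m)H}\ge\sum_mp^{(m)}q_n^{(m)}\rho_n^{(m)},\\
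&\textstyle\sum_mp^{(m)}q_n^{(m)}\theta(\rho_n^{(m)};h_n^{(m)})\ge a_n,\\
&\mathbf S^{(m)}\succeq0,\quad\operatorname{tr}\mathbf S^{(m)}\le P_{\max},\quad0\le\rho_n^{(m)}\le\rho_{\max},\\
&\textstyle q_n^{(m)}\ge0,\quad\sum_nq_n^{(m)}\le1 .
\end{aligned}\tag{3}$$
This is the benchmark of [1] with the AP's peak limit included, since every policy must obey it. The two benchmarks agree when $P_{\max}$ is large enough. The problem is convex in $(\mathbf S,q,q\rho)$, so $P^*$ is convex, with $P^*(\mathbf 0)=0$. We always take $\rho_n^{(m)}=0$ when $h_n^{(m)}=0$.

We use two conditions.

- **(S) Slack.** Some optimal solution satisfies $\operatorname{tr}\mathbf S^{(m)}\le(1-1/\Gamma)P_{\max}$ and $\rho_n^{(m)}\le(1-1/\Gamma)\rho_{\max}$ for all $m,n$.
- **(W) Well-conditioned channels.** In every state, the $N\times K$ matrix $\mathbf G$ with rows $\mathbf g_n/\|\mathbf g_n\|$ is defined and has $N$ singular values in $[1/\Gamma,\Gamma]$.

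Case 1 assumes neither condition, Case 2 assumes (S), and Case 3 assumes both. Given a backlog target $\ell$, we set $\varepsilon=\varepsilon_i$ in Case $i$, where
$$\varepsilon_1=\frac1\phi+\frac1\ell,\qquad\varepsilon_2=\frac1{\phi^2}+\frac1{\ell^2}+\frac1\phi\ln\min\Big\{N,1+\frac\phi\ell\Big\},\qquad\varepsilon_3=\frac1{\phi^2}+\frac1{\ell^2}.\tag{4}$$
Note that $\varepsilon_2\ge(\ln2)/\max\{\phi,\ell\}$.

The design constants $c_1,c_2,c_3,c_4,\alpha\ge1$ depend only on $\Gamma$ and are chosen large in this order. We then require $\phi$ and $\ell$ to exceed a sufficiently large constant depending on $\Gamma$.

### B. Learning a Static Plan

Epoch $j$ consists of the frames $t_j\le t<t_{j+1}$, where $t_j=j!$. At its start, the AP forms the empirical state probabilities $\hat p^{(m)}$ and arrival rates $\hat a_n$ from all earlier frames. It solves (3) with these estimates, modified as follows.

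- In Case 1, the required rates are $(1+\alpha\varepsilon)\hat{\mathbf a}$.
- In Cases 2 and 3, both peak limits are multiplied by $1-1/(2\Gamma)$. The resulting $\mathbf S^{(m)}$ and $\rho_n^{(m)}$ are then multiplied by $1+\alpha\varepsilon$.

The solution defines a randomized *plan*. In state $m$, it schedules node $n$ with probability $q_n^{(m)}$ and energy $\bar C_{t,n}=\rho_n^{(m)}$, and sets $\bar C_{t,n'}=0$ for the other nodes. Its beam $\bar{\mathbf w}_t$ is an eigenvector of $\mathbf S^{(m)}$, drawn with probability proportional to its eigenvalue and scaled to power $\operatorname{tr}\mathbf S^{(m)}$. The plan is idle in unseen states, and for the whole epoch if the program is infeasible.

Let $\hat\nu_n,\hat r_n,\hat d_n$ be the mean consumption, harvest, and service of node $n$ under the plan and the estimated probabilities. The node *counts* only the fraction $\hat\nu_n/\hat r_n\le1$ of its harvest, with $0/0=0$. Let $\bar R_{t,n}$ be its counted harvest from $\bar{\mathbf w}_t$, and put $J_n=[\hat d_n-\hat a_n]^+\le1$. Under the true probabilities, define
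$$\bar P=\mathbb E\|\bar{\mathbf w}_t\|^2,\qquad\nu_n=\mathbb E\bar C_{t,n},\qquad d_n=\mathbb E\,\theta(\bar C_{t,n}).$$
Call the estimate *good* if every $\hat p^{(m)}$ and $\hat a_n$ has relative error at most $\varepsilon$.

**Lemma 1:** Suppose the estimate is good. In Case 1, suppose also that $P^*((1+c\alpha\varepsilon)\mathbf a)<\infty$ for a suitable absolute constant $c$. Then the program is feasible, and
$$\mathbb E\bar R_{t,n}=(1+O(\varepsilon))\nu_n,\quad a_n+J_n=d_n+O(\varepsilon\nu_n),\quad a_n\lesssim\nu_n,\quad\alpha\varepsilon\nu_n\lesssim J_n\lesssim\nu_n.\tag{5}$$
Moreover, $\bar P\le P^*((1+c\alpha\varepsilon)\mathbf a)$ in Case 1, and $\bar P\le(1+O(\alpha\varepsilon))P^*(\mathbf a)$ in Cases 2 and 3. The hidden constants do not depend on $\alpha$.

*Proof:* See Appendix A.

## IV. STORAGE-AWARE ONLINE CONTROL ALGORITHM

### A. Buffer Regulator

A counter of capacity $b$, with level $x$, inflow $I$, and outflow $O$, is updated by
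$$\mathcal R_b(x,I,O)=\min\{b,[x-O]^++I\}=x+I-O+L-U.$$
Here $L=[O-x]^+$ is the underflow and $U\ge0$ is the overflow. Put $b=\min\{\phi,\ell\}$, $x_0=100\Gamma^3c_1$, and $\omega=\pi/(b+2x_0)$, and define
$$F(x)=-\ln\cos\big(\omega(x-b/2)\big),\qquad\delta(x)=c_1F'(x).\tag{6}$$
On $[0,b]$ we have $|F'|\le\omega\cot(\omega x_0)\le1/x_0$. Hence $0\le F\le b$ and $|\delta|\le1/(100\Gamma^3)$ there.

**Lemma 2:** Let $X_{t+1}=\mathcal R_b(X_t,I_t,O_t)$ with $X_1\in[0,b]$, $I_t\in[0,2]$, and $O_t\in[0,1]$. Suppose that, with constants independent of $c_1$,
$$\mathbb E_t[I_t+O_t]\lesssim\nu,\qquad\mathbb E_t[I_t-O_t]=-\kappa_t\nu\delta(X_t)+O(\varepsilon\nu),\qquad\kappa_t\ge1/\Gamma.$$
Put $\Omega_t=\nu\delta(X_t)^2+L_t+U_t$. For suitable $c_1$ and $c_2$,
$$\mathbb E_t[c_2\Delta F(X_t)+\Omega_t]\lesssim\varepsilon\nu,\qquad\langle\Omega_t\rangle\lesssim\varepsilon\nu,\qquad\langle(\Delta F(X_t))^2\rangle\lesssim\varepsilon\nu.\tag{7}$$

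*Proof:* See Appendix B.

### B. Energy Beamforming and Data Transmission Power Allocation

Cases 1 and 3 use Modes 1 and 3. Case 2 uses Mode 2a if $\phi\le c_3\ell$, and Mode 2b otherwise.

Each node keeps an energy counter $\tilde B_{t,n}$ of capacity $\tilde\phi$, where $\tilde\phi=\phi$ in Mode 2b and $\tilde\phi=b$ otherwise. In Modes 2b and 3, it also keeps a data counter $X_{t,n}$. All counters are reset to zero at the start of an epoch. Define
$$\gamma=\frac4\phi\ln\Big(1+\frac\phi\ell\Big),\qquad\chi_t=\mathbb 1\{\min_n\tilde B_{t,n}<\phi/2\},\qquad\beta_t=c_4(\varepsilon+\gamma\chi_t)$$
for Mode 2b, and $s_{t,n}=\sqrt{1+\delta(X_{t,n})-\delta(\tilde B_{t,n})}-1$ for Mode 3.

**Algorithm 1.** Control in frame $t$

1. Draw $\bar{\mathbf w}_t$ and $\bar C_{t,n}$ from the plan.
2. Set the requested energy $C^\circ_{t,n}$ and the beam $\mathbf w_t$ by the table below.
3. Transmit with $C_{t,n}=\min\{C^\circ_{t,n},\tilde B_{t,n}\}$.
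4. Set $\tilde B_{t+1,n}=\mathcal R_{\tilde\phi}(\tilde B_{t,n},\tilde R_{t,n},C^\circ_{t,n})$, where $\tilde R_{t,n}$ is the counted harvest from $\mathbf w_t$.
5. In Modes 2b and 3, set $X_{t+1,n}=\mathcal R_b(X_{t,n},A_{t,n}+J_n,\theta(C^\circ_{t,n}))$.

| Mode | $C^\circ_{t,n}$ | $\mathbf w_t$ |
|---|---|---|
| 1 | $\bar C_{t,n}$ | $\bar{\mathbf w}_t$ |
| 2a | $(1+\delta(\tilde B_{t,n}))\bar C_{t,n}$ | $\bar{\mathbf w}_t$ |
| 2b | $(1+\delta(X_{t,n}))\bar C_{t,n}$ | $\sqrt{1+\beta_t}\,\bar{\mathbf w}_t$ |
| 3 | $(1+\delta(X_{t,n}))\bar C_{t,n}$ | $\bar{\mathbf w}_t+\mathbf G_t^\dagger\operatorname{diag}(\mathbf s_t)\mathbf G_t\bar{\mathbf w}_t$ |

Here $\mathbf G_t^\dagger$ is the pseudoinverse. Since $\mathbf G_t\mathbf G_t^\dagger=\mathbf I$, Mode 3 multiplies the harvest of node $n$ by exactly $(1+s_{t,n})^2$.

These actions are always admissible. By induction $\tilde B_{t,n}\le B_{t,n}$, so the energy is available. In Cases 2 and 3, the factor $1+\alpha\varepsilon$ and the adjustment in the table each increase a power by a factor at most $1+1/(20\Gamma)$. The reserved margin $1/(2\Gamma)$ covers both.

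### C. Performance Analysis

We first analyze a single plan.

**Lemma 3:** Under the hypotheses of Lemma 1, run Algorithm 1 with a fixed plan from frame 1. Then, for each node $n$,

(a) $\langle P_t\rangle\le(1+O(\varepsilon))\bar P$;

(b) $\sum_{t=1}^\tau\mathbb EQ_{t,n}\le O(\ell)\tau+c'(1+Q_{1,n}^2)$ for all $\tau$;

(c) $\mathbb EQ_{t,n}^2\le c'$ for all $t\ge c'(1+Q_{1,n})$.

The constants $c'$ are uniform over good estimates and initial backlogs.

*Proof:* See Appendix C.

Combining the epochs gives the main result.

**Theorem 1:** There is a constant $c$, depending only on $\Gamma$, with the following property. Let $\phi,\ell\ge c$, and define $\mathcal P$ according to the case:

1. $\mathcal P=P^*((1+c\varepsilon_1)\mathbf a)$, assumed finite;
2. $\mathcal P=(1+c\varepsilon_2)P^*(\mathbf a)$, under (S);
3. $\mathcal P=(1+c\varepsilon_3)P^*(\mathbf a)$, under (S) and (W).

Then Algorithm 1 with the learned plans satisfies, for every node $n$ and every $\tau\ge2$,
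$$\frac1\tau\sum_{t=1}^\tau\mathbb EQ_{t,n}\le c\ell+c'\frac{\ln\tau}\tau,\qquad\frac1\tau\sum_{t=1}^\tau\mathbb EP_t\le\mathcal P+c'\frac{\ln\tau}\tau.\tag{8}$$
Here $c'$ may also depend on the initial backlog.

*Proof:* See Appendix D.

For fixed $\Gamma$, the constant $c$ is independent of $N$, $K$, $M$, and the state probabilities. If $\mathbf a$ is interior to the feasible region, $P^*$ is locally Lipschitz, so Case 1 gives excess power $O(1/\phi+1/\ell)$ with a network-dependent constant.

## V. LOWER BOUNDS

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $i\in\{1,2,3\}$, with $K\ge1$ if $i\le2$ and $K\ge N$ if $i=3$. There is a network of Case $i$, with $\Gamma=4$, such that for all $\phi,\ell\ge1$ and every policy, causal or not,
$$\limsup_{\tau\to\infty}\frac1{N\tau}\sum_{t\le\tau}\sum_n\mathbb EQ_{t,n}\le\ell\quad\Longrightarrow\quad\limsup_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}\mathbb EP_t\ge(1+c\varepsilon_i)P^*(\mathbf a).$$
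The network of Case 1 also satisfies $P^*((1+x)\mathbf a)\le(1+4x)P^*(\mathbf a)$ for $0\le x\le1/4$.

*Proof:* See Appendix E.

Scaling $\ell$ by a constant changes $\varepsilon_i$ by at most a constant factor. Thus, for each fixed $\Gamma\ge4$, all three parts of Theorem 1 are order-optimal in the worst case, jointly in $\phi$, $\ell$, and $N$. The networks of Theorem 2 have uplink gains that are dependent across nodes, and particular networks may admit better tradeoffs.

## VI. CONCLUSION

For i.i.d. finite-state fading, a margin below the peak limits allows either the battery or the backlog of [1] to be reduced to its square root. Reducing the backlog costs an extra factor of order at most $\ln N$ in battery capacity, because one beam may have to protect all batteries. Well-conditioned energy channels allow both reductions at once. We have not determined the worst case when the nodes' channels are required to be independent.

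## APPENDIX A
## PROOF OF LEMMA 1

For a good estimate, the estimated mean of any nonnegative function of the state is within factors $1\pm\varepsilon$ of its true mean.

In Case 1, take an optimal solution for the rates $(1+\alpha'\varepsilon)\mathbf a$ and multiply its node energies by $(1-\varepsilon)/(1+\varepsilon)$. The estimated energy constraints then hold. By concavity, the rates shrink by at most the same factor, so the estimated rate constraints hold for some $\alpha'=\alpha+O(1)$. Hence $\bar P\le(1+O(\varepsilon))P^*((1+\alpha'\varepsilon)\mathbf a)$. The power bound follows because $yP^*(\mathbf x)\le P^*(y\mathbf x)$ for $y\ge1$.

In Cases 2 and 3, (2) gives
$$\theta((1+x)\rho)\ge\theta(\rho)+x\rho/\Gamma\ge(1+x/\Gamma^2)\theta(\rho)\tag{9}$$
for $h\ne0$, $x\ge0$, and $(1+x)\rho\le\rho_{\max}$. Take the solution in (S), and multiply its node energies by $1+4\Gamma^2\varepsilon$ and its covariances by a suitable $1+O(\varepsilon)$. The result is feasible for the estimated program with the reduced peak limits. This proves the power bound.

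In all cases, the plan satisfies $\hat d_n\ge(1+\alpha\varepsilon/\Gamma^2)\hat a_n$, by construction or by (9). Thus $\alpha\varepsilon\hat d_n\lesssim J_n\le\hat d_n$. Also, $\hat\nu_n/\Gamma\le\hat d_n\le\Gamma\hat\nu_n$, and the estimated mean of $\bar R_{t,n}$ is $\hat\nu_n$. Passing to true means gives (5). ∎

## APPENDIX B
## PROOF OF LEMMA 2

Let $y$ be the distance from $x$ to the nearer endpoint of $(-x_0,b+x_0)$. Then
$$|F'(x)|=\omega\cot(\omega y),\qquad F''(x)=\omega^2/\sin^2(\omega y)=F'(x)^2+\omega^2 .$$
If $x\in[0,b]$ and $|x'-x|\le2$, the distance for $x'$ is at least $y/2$, so $F''(x')\le4F''(x)$. Also, $|F'|\ge1/(2y)$ when $\omega y\le\pi/4$. For $b\ge6x_0$, this gives $F'\le-1/(4x_0)$ on $[-1,2]$ and $F'\ge1/(4x_0)$ on $[b,b+2]$.

Put $X'=X_t+I_t-O_t$. If $L_t>0$, both $X'$ and $X_{t+1}=X'+L_t$ lie in $[-1,2]$. If $U_t>0$, then $X_{t+1}=b$ and $X'=b+U_t$. Hence
$$F(X_{t+1})+\frac{L_t+U_t}{4x_0}\le F(X')\le F(X_t)+F'(X_t)(I_t-O_t)+2F''(X_t)(I_t-O_t)^2 .$$
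Since $\mathbb E_t(I_t-O_t)^2\lesssim\nu$, $|F'(X_t)|\le1$, and $\omega^2\lesssim\varepsilon$,
$$\mathbb E_t\Big[\Delta F(X_t)+\frac{L_t+U_t}{4x_0}\Big]\le\Big(O(1)-\frac{c_1}\Gamma\Big)\nu F'(X_t)^2+O(\varepsilon\nu).$$
Choose $c_1$ so that the bracket on the right is at most $-1$, and put $c_2=\max\{c_1^2,4x_0\}$. This proves the first claim, and summing over $t$ proves the second.

Between $X_t$ and $X_{t+1}$ we have $F'^2\le F''\le4F''(X_t)$. Thus $\mathbb E_t(\Delta F(X_t))^2\lesssim\nu\delta(X_t)^2+\varepsilon\nu$, which proves the third. ∎

## APPENDIX C
## PROOF OF LEMMA 3

Fix a node, drop its index, and write $B_t,R_t$ for $\tilde B_t,\tilde R_t$. Let $Z_t=C_t^\circ-C_t$ be the underflow of $B$, and let $U_t$ be the overflow of $X$. By (2),
$$D_t\ge\theta(C_t^\circ)-\Gamma Z_t.\tag{10}$$
Put $\kappa=\mathbb E[\bar C_t\theta'(\bar C_t)]/\nu\in[1/\Gamma,\Gamma]$. Since $|x\theta''(x)|\le\theta'(x)$, Taylor's formula gives, for the values of $\delta$ in use,
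$$\mathbb E\,\theta((1+\delta)\bar C_t)=d+\kappa\nu\delta+O(\nu\delta^2).\tag{11}$$
By the mean value theorem, the left side also equals $d+\kappa'\nu\delta$ for some $\kappa'\ge1/\Gamma$. Together with (5), this shows that Lemma 2 applies to $B$ in Modes 2a and 3, and to $X$ in Modes 2b and 3. In these respective modes,
$$\mathbb E_t\Delta B_t=-\nu\delta(B_t)+O(\varepsilon\nu+\mathbb E_t\Omega_t^B),\qquad\mathbb E_t\Delta X_t=-\kappa\nu\delta(X_t)+O(\varepsilon\nu+\mathbb E_t\Omega_t^X).\tag{12}$$

### A. A Sufficient Condition for (b) and (c)

We will construct an adapted process $Y_t\ge0$ with $Q_t\le Y_t+O(\ell)$, $Y_1\le Q_1+c'$, $|\Delta Y_t|\le c'$, and
$$\mathbb E_t[Y_{t+1}^2-Y_t^2]\le-JY_t+f_t,\qquad0\le f_t\le c',\qquad\langle f_t\rangle\lesssim\ell J.\tag{13}$$
By (5), $J\gtrsim\varepsilon a$ uniformly over good estimates. Summing (13) therefore gives (b).

Next, $2Y_t\Delta Y_t\le Y_{t+1}^2-Y_t^2$, so $\mathbb E_t\Delta Y_t\le-J/4$ when $Y_t\ge c'$. Because the increments are bounded, a sufficiently small $\vartheta=1/c'$ gives
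$$\mathbb E_te^{\vartheta Y_{t+1}}\le(1-\vartheta J/8)e^{\vartheta Y_t}+c'.$$
Iterating yields $\mathbb Ee^{\vartheta Y_t}\le c'$ for $t\ge c'(1+Q_1)$, and hence (c).

### B. Modes 1 and 2a

Part (a) is immediate. We claim that there is an $O(1)$-Lipschitz function $V:[0,b]\to[0,v]$, with $v\lesssim b$, such that $\xi_t=A_t-D_t+\Delta V(B_t)$ satisfies
$$\mathbb E_t\xi_t\le a-d+O(\varepsilon\nu).\tag{14}$$

In Mode 1, take $V(x)=\Gamma(b-x)^2/b$. It vanishes at $b$ and has slope at most $-\Gamma$ on $[-1,1]$. Thus $V(B_{t+1})+\Gamma Z_t\le V(B_t+R_t-C_t^\circ)$. Expanding the square and using (5) gives $\mathbb E_t[\Delta V(B_t)+\Gamma Z_t]\lesssim\varepsilon\nu$. Now (10) gives (14).

In Mode 2a, (10)–(12) give
$$\mathbb E_t[A_t-D_t-\kappa\Delta B_t]\le a-d+O(\varepsilon\nu+\mathbb E_t\Omega_t^B),$$
because the terms linear in $\delta$ cancel. By (7), $V(x)=\kappa(b-x)+cF(x)$ satisfies (14) for a large enough constant $c$.

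For large $\alpha$, (5) and (14) give $\mathbb E_t\xi_t\le-J/2$. Moreover, $\mathbb E_t\xi_t^2\lesssim\nu\lesssim\ell J$, since $1/\varepsilon\lesssim\ell$ in both modes. Put $Y_t=[Q_t+V(B_t)-v-1]^+$. From $Q_{t+1}\le\max\{1,Q_t+A_t-D_t\}$ we get $Y_{t+1}\le[Y_t+\xi_t]^+$. This proves (13) with $f_t=\mathbb E_t\xi_t^2$.

### C. A Reduction for Modes 2b and 3

Define $S_1=Q_1$ and $S_{t+1}=[S_t+U_t+\Gamma Z_t-J]^+$. Then $Q_t\le X_t+S_t$ by induction, since (10) gives
$$Q_{t+1}\le[X_t-\theta(C_t^\circ)]^++A_t+S_t+\Gamma Z_t=X_{t+1}+S_t+U_t+\Gamma Z_t-J.$$
It suffices to find an adapted process $\Psi_t\in[0,c']$ such that
$$\mathbb E_t[U_t+\Gamma Z_t+\Delta\Psi_t]\lesssim\varepsilon\nu,\qquad\langle\Psi_t\rangle\lesssim\ell,\qquad\langle(\Delta\Psi_t)^2\rangle\lesssim\ell\varepsilon\nu,\tag{15}$$
with hidden constants independent of $\alpha$.

To see this, put $Y_t=S_t+\Psi_t$ and $\xi_t=U_t+\Gamma Z_t-J+\Delta\Psi_t$. For large $\alpha$, $\mathbb E_t\xi_t\le-J/2$. The difference $Y_{t+1}-(Y_t+\xi_t)$ lies in $[0,J]$, and it is positive only if $Y_{t+1}=\Psi_{t+1}$. Hence
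$$Y_{t+1}^2\le(Y_t+\xi_t)^2+2J\Psi_{t+1}.$$
Summing the first bound in (15) gives $\langle U_t^2+Z_t^2\rangle\lesssim\varepsilon\nu$. Thus (13) holds with $f_t=\mathbb E_t[\xi_t^2+2J\Psi_{t+1}]$.

### D. Mode 3

By Lemma 2, $\Psi_t=c_2F(X_t)+c_2\Gamma F(B_t)$ satisfies (15).

For (a), summing (12) and using (7) gives $\langle\pm\delta\rangle\lesssim\varepsilon$ and $\langle\delta^2\rangle\lesssim\varepsilon$ for both counters. Since $\sqrt{1+x}-1=x/2+O(x^2)$, the same bounds hold for each $s_{t,n}$.

Put $\mathbf z=\mathbf G_t\bar{\mathbf w}_t$ and $\mathbf y=(\mathbf G_t^\dagger)^H\bar{\mathbf w}_t$. By (W), both have norm at most $\Gamma\|\bar{\mathbf w}_t\|$, and
$$P_t\le\|\bar{\mathbf w}_t\|^2+2\sum_ns_{t,n}\operatorname{Re}(y_n^*z_n)+\Gamma^2\sum_ns_{t,n}^2|z_n|^2 .$$
The pair $(\mathbf y,\mathbf z)$ has a fixed distribution and is independent of $\mathbf s_t$. Both $\sum_n\mathbb E|y_nz_n|$ and $\sum_n\mathbb E|z_n|^2$ are at most $\Gamma^2\bar P$. Taking expectations and summing over $t$ proves (a).

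### E. Mode 2b

Here $b=\ell$ and $\varepsilon\gtrsim1/\phi$. Put $V(x)=x/\kappa+cF(x)$. Since $\mathbb E_tC_t^\circ=\nu+\nu\delta(X_t)$, (12) and (7) give, for a large enough constant $c$,
$$\mathbb E_t[C_t^\circ+\Delta V(X_t)]\le\nu+O(\varepsilon\nu).$$
On $[0,b]$ we have $0\le V\le v\lesssim\ell$. Choose $c_3$ so that $v\le\phi/8$. Define
$$W_t=\phi-B_t+V(X_t),\qquad\zeta_t=C_t^\circ-R_t+\Delta V(X_t).$$
Then $|\zeta_t|\lesssim1$, $\mathbb E_t\zeta_t^2\lesssim\nu$, and
$$\mathbb E_t\zeta_t\le O(\varepsilon\nu)-\beta_t\nu,\qquad W_{t+1}=\max\{V(X_{t+1}),\,W_t+\zeta_t-Z_t\}.\tag{16}$$
If $Z_t>0$, then $B_{t+1}=R_t\le1$, so $W_{t+1}=W_t+\zeta_t-Z_t\ge\phi-1$.

Let $0<\lambda\le1$ and $v\le w_0<w_1\le\phi-1$. Define a convex function $G$, vanishing on $(-\infty,w_0]$, by
$$G'(w)=p\big(e^{\lambda[w-w_0]^+}-1\big),\qquad p=\big(e^{\lambda(w_1-w_0)}-1\big)^{-1}.$$
It satisfies $G\le G'/\lambda$ and $G''\le\lambda(G'+p)$, and $G'\ge1$ on $[w_1,\infty)$. Over a distance $x$, the function $G'+p$ changes by a factor at most $e^{\lambda x}$. By (16) and the sentence after it, $G(W_{t+1})+Z_t\le G(W_t+\zeta_t)$. Taylor's formula now gives
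$$\mathbb E_t[\Delta G(W_t)+Z_t]\le G'(W_t)\,\mathbb E_t\zeta_t+c_*\nu\lambda\,(G'(W_t)+p),\tag{17}$$
where $c_*$ does not depend on $c_4$ or $\alpha$. Choose $c_4$ so that (16) implies
$$\mathbb E_t\zeta_t\le-2c_*\nu(4\varepsilon+\gamma\chi_t).\tag{18}$$

*Backlog.* Take $(\lambda,w_0,w_1)=(\gamma,\phi/2+v,\phi-1)$. Then $w_1-w_0\ge\phi/4$, so $p\le\ell/\phi$. If $G'(W_t)>0$, then $B_t<\phi/2$ and $\chi_t=1$. Thus (17) and (18) give
$$\mathbb E_t[\Delta G(W_t)+Z_t]\le c_*\nu\gamma\,(p-G'(W_t)).\tag{19}$$
Since $\gamma\le4/\ell$, the right side is at most $4c_*\nu/\phi\lesssim\varepsilon\nu$. Summing (19) gives $\langle G'(W_t)\rangle\le p$, and hence $\langle G(W_t)\rangle\le p/\gamma\lesssim\ell$.

Because $W_t\le\phi+v$, we have $G'(W_t)+p\le(1+p)e^{\gamma(v+1)}\lesssim1$. Also, $|\Delta W_t|\lesssim1$ and $\mathbb E_t(\Delta W_t)^2\lesssim\nu$. Therefore $\mathbb E_t(\Delta G(W_t))^2\lesssim\nu(G'(W_t)+p)$, and
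$$\langle(\Delta G(W_t))^2\rangle\lesssim\nu p\lesssim\ell\varepsilon\nu.$$
With (7), this shows that $\Psi_t=c_2F(X_t)+\Gamma G(W_t)$ satisfies (15).

*Power.* Since $\mathbb EP_t=(1+\mathbb E\beta_t)\bar P$, it suffices to prove $\langle\gamma\chi_t\rangle\le4\varepsilon$. If $N>1+\phi/\ell$, then $\gamma\le4\varepsilon$ already.

Otherwise take $(\lambda,w_0,w_1)=(4\phi^{-1}\ln N,v,\phi/2)$. Then $\lambda\le4\varepsilon$ and $p\le1/(N-1)\le2/N$. If $B_t<\phi/2$, then $\chi_t=1$ and $G'(W_t)\ge1$. Hence (17) and (18) give
$$\mathbb E_t\Delta G(W_t)\le-2c_*\nu\gamma\,\mathbb 1\{B_t<\phi/2\}+c_*\nu\lambda p .$$
Thus $\langle\gamma\mathbb 1\{B_t<\phi/2\}\rangle\le4\varepsilon/N$. Summing over the nodes completes the proof. ∎

## APPENDIX D
## PROOF OF THEOREM 1

By Hoeffding's inequality, the estimate of epoch $j$ fails to be good with probability $\pi_j\le c'e^{-t_j/c'}$. On every sample path, $Q_{t,n}\le Q_{1,n}+t$.

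Epoch $j-1$ has length $(j-1)t_{j-1}$, which exceeds $c'(1+Q_{1,n}+t_{j-1})$ for large $j$. Conditioning on the start of that epoch and applying Lemma 3(c) gives
$$\mathbb EQ_{t_j,n}^2\le c'+(Q_{1,n}+t_j)^2\pi_{j-1}.$$
Hence $\sup_j\mathbb EQ_{t_j,n}^2<\infty$.

Consider the first $u$ frames of epoch $j$. On the good event, Lemmas 1 and 3 bound the expected backlog sum by $c\ell u+c'$, and the expected power sum by $\mathcal Pu+c'$. The other event contributes at most $c't_{j+1}^2\pi_j$, which is bounded in $j$. The first $\tau$ frames meet $O(\ln\tau)$ epochs, so summing proves (8). ∎

## APPENDIX E
## PROOF OF THEOREM 2

All hidden constants in this appendix are absolute.

### A. The Networks

Put $q=1/(2N)$, $\theta_*=\log_2(3/2)$, and $P_{\max}=1$. Independently across nodes, $A_{t,n}$ equals $\theta_*$ with probability $q$ and is zero otherwise.

With probability $1/2$, one uniformly chosen node is *strong*, with $\theta(x)=\log_2(1+x)$, and all others have zero gain. Let $H_{t,n}$ indicate that node $n$ is strong, so $\mathbb EH_{t,n}=q$. In the remaining frames, all nodes have $\theta(x)=\log_2(1+x/4)$ in Case 1, and zero gain in Cases 2 and 3. We set $\rho_{\max}=1/2$ in Case 1, and $\rho_{\max}=1$ otherwise.

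The energy channels are fixed unit vectors. In Cases 1 and 2 they are all equal. In Case 3 their Gram matrix is $(N\mathbf I+\mathbf 1\mathbf 1^T)/(N+1)$. This matrix has eigenvalue $\mu=2N/(N+1)$ on $\mathbf 1$, and $\mu/2$ on the orthogonal complement.

Put $u=C-H/2$. Let $\kappa=2/3$ in Case 1, and $\kappa=2/(3\ln2)$ otherwise. Bounding the first and second derivatives of the rate functions gives
$$D\le\theta_*H+\kappa u-\psi,\qquad\psi=\begin{cases}u^2/6,&H=1\text{ in Cases 2 and 3},\\|u|/4,&\text{otherwise}.\end{cases}\tag{20}$$
Put $z_n=\mathbf g_n\mathbf w$ and $\bar z=N^{-1}\sum_nz_n$. Let $P_0=q/2$ in Cases 1 and 2, and $P_0=Nq/(2\mu)$ in Case 3. Every beam satisfies
$$\frac1N\sum_n\big(R_n+|z_n-\bar z|^2\big)\le\frac q2\cdot\frac{\|\mathbf w\|^2}{P_0}.\tag{21}$$
This is immediate when all $z_n$ are equal. In Case 3, it follows from $\|\mathbf w\|^2\ge\mathbf z^H(\mathbf G\mathbf G^H)^{-1}\mathbf z$.

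By (20), a feasible point of (3) consumes at least $q/2$ per node, so $P^*(\mathbf a)\ge P_0$ by (21). Equality is attained by $C=H/2$ and $z_n=\sqrt{q/2}$. Conditions (2), (S), and (W), where required, hold with $\Gamma=4$. In Case 1, each node can use a fraction $4xq$ of all frames at the weak gain, with energy $1/2$. Since $4\log_2(9/8)>\theta_*$, this proves the last assertion of the theorem.

### B. Power-Law Terms

Let a policy meet the backlog bound with power $(1+e)P_0$. Since $\varepsilon_i\le3$, we may assume that $e$ is below a small absolute constant. Write $\operatorname{av}(\cdot)$ for the limit superior of the expectation averaged over frames and nodes.

Let $U$ be the battery overflow and $D'=\min\{Q,D\}$ the data actually served. Define
$$\Omega=U+\frac{\theta_*H+\kappa u-D'}\kappa,\qquad W=\frac Q\kappa-B,\qquad\xi=\frac{A-\theta_*H}\kappa+\frac{H-q}2 .$$
Then $\Omega\ge U+\psi/\kappa$ and $\mathbb E\xi=0$, and (1) gives
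$$\Delta W_{t,n}=\xi_{t,n}-(R_{t,n}-q/2)+\Omega_{t,n}.\tag{22}$$
Bounded increments and a finite average backlog imply $\mathbb EQ_{\tau,n}/\tau\to0$. Averaging (22) and using (21) therefore gives
$$\operatorname{av}\big(\Omega+|z_n-\bar z|^2\big)\le eq/2,\qquad\operatorname{av}(R)\le q.\tag{23}$$

Let $n'$ be the cyclic successor of $n$. Put $\tilde e=e$ in Case 1, and $\tilde e=\sqrt e$ otherwise. By (23) and the Cauchy–Schwarz inequality,
$$\operatorname{av}\big(|u|+\Omega+|R_n-R_{n'}|\big)\lesssim\tilde eq.$$
Consequently,
$$\begin{aligned}
\Delta(B_n-B_{n'})&=-(H_n-H_{n'})/2+r_1,&\operatorname{av}|r_1|&\lesssim\tilde eq,\\
\Delta Q_n&=A_n-\theta_*H_n+r_2,&\operatorname{av}|r_2|&\lesssim\tilde eq,\\
\Delta(W_n-W_{n'})&=\xi_n-\xi_{n'}+r_3,&\operatorname{av}|r_3|&\lesssim eq\quad\text{(Case 2)}.
\end{aligned}$$
The last line uses $R_n=R_{n'}$.

Sum each line over a block of $T/q$ frames, where $T\ge1$ is an integer. The leading terms on the right are i.i.d., bounded, and centered, and they do not depend on the policy. Their sum has variance of order $T$ and fourth moment $O(T^2)$. By Hölder's inequality, its mean absolute value is $\gtrsim\sqrt T$. Averaging over starting frames and nodes gives, respectively,
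$$\sqrt T\lesssim\phi+\tilde eT,\qquad\sqrt T\lesssim\ell+\tilde eT,\qquad\sqrt T\lesssim\phi+\ell+eT.$$
Take $T$ to be a large multiple of $\phi^2$, $\ell^2$, and $(\phi+\ell)^2$ in turn, rounded up. This yields
$$\tilde e\gtrsim\frac1\phi+\frac1\ell,\qquad\text{and in Case 2 also}\quad e\gtrsim\frac1{\phi+\ell}.\tag{24}$$
This proves Cases 1 and 3, and Case 2 when $\phi\le\ell$.

### C. Logarithmic Term

Consider Case 2 with $\phi>\ell$. Take $T=\lceil\phi/e\rceil$, so that $eT\le2\phi$ and, by (24), $\sqrt T\lesssim\phi$. On a block $[t,t')$ of $T/q$ frames, let $\sigma_n$, $\Omega_n^\Sigma$, and $\Pi$ be the sums of $\xi_n$, $\Omega_n$, and $R_n-q/2$. The last sum is the same for all nodes. Summing (22) for one node, and then averaging it over all nodes, gives
$$\sigma_n\le\frac{Q_{t',n}}\kappa+\phi+\Pi,\qquad\Pi\le\Xi:=\phi+\frac1N\sum_n\Big(|\sigma_n|+\Omega_n^\Sigma+\frac{Q_{t,n}}\kappa\Big).$$
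By (23) and the backlog bound, some block satisfies
$$\mathbb E\Big[\frac\Xi\phi+\frac1{N\ell}\sum_nQ_{t',n}\Big]\lesssim1 .$$
By Markov's inequality, the bracket is at most a constant $c_5$ with probability at least $3/4$. Call node $n$ *heavy* if $\sigma_n\ge(c_5+2)\phi$. On this event a heavy node has $Q_{t',n}\ge\kappa\phi$, so
$$\Pr\{\text{at most }c_5N\ell/(\kappa\phi)\text{ nodes are heavy}\}\ge3/4.\tag{25}$$

Now split $\sigma_n=\sigma_n^A+\sigma_n^H$ into its centered arrival and channel parts. Since $\mathbb E|\sigma_n^H|\lesssim\phi$, there is a constant $c_6$ such that, with probability at least $0.9$, at least half of the nodes have $\sigma_n^H\ge-c_6\phi$. The variables $\sigma_n^A$ are independent of each other and of the channels, and each is distributed as $(\theta_*/\kappa)(\operatorname{Bin}(T/q,q)-T)$.

Slud's inequality [13] states that, for $q\le1/4$ and an integer $j$ with $kq\le j\le k$,
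$$\Pr\{\operatorname{Bin}(k,q)\ge j\}\ge\Pr\Big\{\mathcal N(0,1)\ge\frac{j-kq}{\sqrt{kq(1-q)}}\Big\}.$$
It applies with $k=T/q$ and $j=T+O(\phi)$, since $j\le2T$ for small $e$. Hence
$$p_*:=\Pr\{\sigma_n^A\ge(c_5+c_6+2)\phi\}\gtrsim\exp(-O(\phi^2/T))\ge\exp(-O(e\phi)).$$

If $Np_*\ge100$, Chebyshev's inequality, applied conditionally on the channels, shows that at least $Np_*/4$ nodes are heavy with probability at least $0.8$. Together with (25), this forces $p_*\lesssim\ell/\phi$. Otherwise $p_*<100/N$. In either case,
$$\ln\min\{N,\phi/\ell\}\lesssim e\phi+1 .$$
Since $e\phi\gtrsim1$ by (24), we obtain $e\gtrsim\phi^{-1}\ln\min\{N,1+\phi/\ell\}$. With (24), this proves Case 2. ∎
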